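# Exact Universality and Sharp Rates for Sum-of-Squares Polynomial Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares (SOS) flows are universal because increasing polynomials approximate increasing functions on compact sets. Likelihoods and moments, however, depend on a map over the whole space. We prove a global version of this approximation theorem, with a necessary and sufficient condition: the tail function of the underlying density must be determined by its moments. We then (a) characterize the targets on $\mathbb R^d$ that SOS flows with a normal source approximate in Kullback–Leibler (KL) divergence, (b) show that a strictly smaller class results when the polynomials act on the data instead of the noise, and (c) prove that the worst-case KL error of a degree-$n$ block over $s$-smooth perturbations of the normal density has exact order $(\log n)^s/n^{2s}$.

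## 1. Introduction

An SOS flow (Jaini et al., 2019) is built from triangular maps whose $j$-th component is an increasing polynomial in the $j$-th variable. The main theorem of that paper says that increasing polynomials are dense among increasing continuous functions under compact convergence. Its consequence for density estimation is weak convergence to any target.

Flows are trained by minimizing a KL divergence, and compact convergence does not control that divergence. A polynomial that is accurate on a large box may be enormous just outside it. Later work obtained stronger guarantees on bounded domains or under additional regularity and tail assumptions. We ask which targets SOS flows approximate in their own training objective, and how fast.

In §2 we fix the model and introduce determinate tails, and in §3 we discuss earlier results. The theorems are stated in §4 and applied to standard distributions in §5. The supplementary material contains the proofs.

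Our contributions are the following.

- **Global approximation.** Increasing polynomials are dense among the increasing functions of $L^\beta(p)$ if and only if $p$ has a determinate tail. Otherwise they approximate no nonconstant bounded function.
- **KL universality.** With a normal source, the optimal KL error is $0$ or $\infty$. It is $0$ exactly when $\int q\log^+q<\infty$ and the target $q$ has a moment of some positive order. One block with two squares suffices.
- **Direction matters.** Polynomials applied to the data succeed under every variable ordering exactly when $\int q\log^+q<\infty$ and all marginals have determinate tails.
- **Sharp rate.** We give upper and lower bounds in the degree that match up to constants, in every dimension.

## 2. Density estimation through SOS maps

Let $\gamma$ be the standard normal density on $\mathbb R^d$, and let $\varphi,\Phi$ be its univariate density and distribution function. We write $\langle z\rangle=(1+|z|^2)^{1/2}$, $T_\#p$ for the push-forward of $p$, and $\mathsf W_\beta$ for the Wasserstein distance of order $\beta\in[1,\infty)$. "Increasing" means nondecreasing, and an increasing polynomial is increasing on all of $\mathbb R$.

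An *SOS block* of degree at most $2r+1$ with $k$ squares is a map $T:\mathbb R^d\to\mathbb R^d$ with components
$$T_j(z)=c_j(z_{<j})+\int_0^{z_j}\sum_{\kappa=1}^k\Big(\sum_{l=0}^r a_{j,l,\kappa}(z_{<j})\,u^l\Big)^2\mathrm du .$$
We require that the integrand is never the zero polynomial, so $T$ is a bijection. The *conditioners* $c_j,a_{j,l,\kappa}$ are either all polynomials or all ReLU networks. Every result below holds for each choice. An *SOS flow* is a finite composition of blocks.

**Theorem 1** (Jaini et al., 2019, Theorem 3). *Every increasing continuous function on $\mathbb R$ is a limit of increasing polynomials, uniformly on compact sets.*

To go beyond compact sets we need a way to measure tails. A *weight* is a continuous function $w:\mathbb R\to[0,\infty)$, not identically zero, that increases up to some point (a mode), decreases afterwards, and decays faster than every power of $|t|$. A positive measure is *determinate* if no other positive measure on $\mathbb R$ has the same moments. We call $w$ determinate if $w(t)\,\mathrm dt$ is.

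**Definition.** A density on $\mathbb R$ with distribution function $F$ has a *determinate tail* if all its moments are finite and the weight $\tau=\min(F,1-F)$ is determinate.

**Example 1.** If $\int e^{c|t|}p<\infty$ for some $c>0$, then $\tau$ decays exponentially, so $p$ has a determinate tail. This covers compactly supported densities, log-concave densities and finite normal mixtures.

**Remark 1.** A flow can be used in two ways. In the *sampling direction* the polynomials act on the noise, and the model is $T_\#\gamma$. This is the formulation of Jaini et al. In the *normalizing direction* they act on the data, and the model is $S^{-1}_\#\gamma$, with density $\gamma(S(x))\prod_j\partial_jS_j(x)$. The latter evaluates likelihoods without root finding.

## 3. Relation to existing work

**Universality on compact sets.** Teshima et al. (2020) observed that the multivariate argument of Jaini et al. does not address continuity of the coefficients. They completed it by approximating the square root of $\partial_jT_j$, a device we also use. Ishikawa et al. (2023) extended this theory of invertible networks to local Sobolev norms and total variation. Neither notion controls KL divergence or moments.

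**KL guarantees and rates.** Zech and Marzouk (2022) proved exponential rates for triangular maps between analytic densities on a cube. Baptista et al. (2023) bound divergences by norms of the error in the map. They obtain KL rates for smooth densities on cubes, and treat unbounded domains under stringent assumptions on the maps. Baptista, Marzouk and Zahm (2024) analyze the KL objective in the normalizing direction. For other architectures, KL approximation is known for targets with Gaussian-dominated tails (Álvarez-López et al., 2025) and for Gaussian convolutions (Iske and Schönlieb, 2026). These are sufficient conditions, whereas Theorems 3 and 4 are characterizations.

**Weighted approximation.** Unconstrained polynomial density on the line is Bernstein's classical problem; see Akhiezer (1965) and Poltoratski (2011). Maizlish (2009) and Leviatan and Lubinsky (2012) proved shape-preserving versions for Freud-type weights. Henrion (2025) showed by duality that sums of squares are dense among nonnegative $L^2$ functions under Carleman's condition. Our Lemma 1 is a duality argument of the same kind. Theorem 2 needs no regularity or symmetry, and it includes a converse.

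**Subharmonic methods.** That converse rests on Lemma 2, which belongs to the circle of ideas on subharmonic majorants and on perturbed or monotone weights (Levin, 1989; Sodin, 1996; Borichev, 2000). Its zero-thinning step is an elementary form of the atomization technique of Yulmukhametov (1985). We prove the lemma in full and claim no priority for its consequences in the unconstrained problem.

## 4. Exact universality of SOS flows

We begin with the global form of Theorem 1.

**Theorem 2.** *Let $p$ be a density on $\mathbb R$ and $1\le\beta<\infty$.*

*(a) If $p$ has a determinate tail, every increasing $f\in L^\beta(p)$ is an $L^\beta(p)$-limit of increasing polynomials. If $f$ is continuous on $\mathbb R$, the convergence can simultaneously be made uniform on compact sets.*

*(b) Suppose $p$ does not have a determinate tail. If $f$ is an $L^1(p)$-limit of increasing polynomials and $\int e^{c|f|}p<\infty$ for some $c>0$, then $f$ is constant $p$-almost everywhere.*

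Taking $p$ compactly supported in (a) recovers Theorem 1. The criterion does not depend on $\beta$, and it differs from determinacy of $p$ itself (Example 3). It also identifies the usable source densities.

**Corollary 1.** *Let $p$ be a density on $\mathbb R^d$ with all moments finite. If its first marginal has a determinate tail, the laws $T_\#p$, with $T$ a block, are $\mathsf W_\beta$-dense among the laws with finite $\beta$-th moment. Otherwise no density with an exponential moment is a $\mathsf W_1$-limit of laws $T_\#p$, with $T$ a flow.*

We now take the source to be normal and turn to the training objective.

**Theorem 3** (sampling direction). *For a density $q$ on $\mathbb R^d$, the following are equivalent.*

1. *$\int q\log^+q<\infty$, and $\int|x|^\alpha q<\infty$ for some $\alpha>0$.*
2. *$\mathrm{KL}(q\|T_\#\gamma)<\infty$ for some SOS flow $T$, where invertible affine maps may be inserted between blocks.*
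3. *There are single blocks $T^n$ with two squares such that $\mathrm{KL}(q\|T^n_\#\gamma)\to0$.*

*If these hold and $\int|x|^\beta q<\infty$ for some $\beta\ge1$, the blocks can be chosen so that also $\mathsf W_\beta(q,T^n_\#\gamma)\to0$.*

No smoothness, positivity or boundedness of $q$ is needed. The main difficulty is that an approximate conditioner $c_j$ may be huge far from the origin, which makes $T^{-1}x$ huge and destroys the likelihood. We devote one of the two squares to a slope that grows with $|c_j|$. This bounds $T^{-1}$ independently of the degree.

**Theorem 4** (normalizing direction). *Let $q$ be a density on $\mathbb R^d$.*

*(a) If $\int q\log^+q<\infty$ and all $d$ marginals have determinate tails, there are single blocks $S^n$ with two squares such that $\mathrm{KL}(q\|(S^n)^{-1}_\#\gamma)\to0$.*

*(b) If the first marginal does not have a determinate tail, then $\inf_S\mathrm{KL}(q\|S^{-1}_\#\gamma)>0$, where $S$ ranges over SOS flows of all depths and degrees.*

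*Moreover, the infimum vanishes for every ordering of the variables if and only if the hypothesis of (a) holds.*

For $d=1$ this is a complete characterization. In (b) all blocks share one ordering, as in our definition of a flow.

Lastly, we determine the rate. For an integer $s\ge1$ and $M>0$, let $\mathcal Q_{s,M}$ consist of the densities $q=e^f\gamma$ where $f\in C^s(\mathbb R^d)$ and all partial derivatives of $f$ of orders $0,\dots,s$ are bounded by $M$. Let $\mathcal B_n$ be the set of blocks of degree at most $n$.

**Theorem 5.** *There are $c,C,n_0>0$, depending only on $d,s,M$, such that for $n\ge n_0$,*
$$c\,\frac{(\log n)^s}{n^{2s}}\le\sup_{q\in\mathcal Q_{s,M}}\ \inf_{T\in\mathcal B_n}\mathrm{KL}(q\|T_\#\gamma)\le C\,\frac{(\log n)^s}{n^{2s}} .$$
*With polynomial conditioners, two squares and total degree $n$ suffice for the upper bound. If the infimum is restricted to blocks with $\operatorname{Var}_\varphi(T_1)\le e^{\sqrt n}$, the middle quantity is at least $c\,n^{-s}$.*

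The last statement limits every construction that stays bounded in $L^2(\gamma)$, such as Hermite truncation, to at most half the optimal exponent. Our construction gives up accuracy outside a cube of side $O(\sqrt{\log n})$.

## 5. Worked examples

**Example 2** (heavy tails). The table shows which univariate targets can be approximated in KL divergence.

| Target | Sampling direction | Normalizing direction |
|---|---|---|
| $\propto e^{-\lvert t\rvert^b}$, $b\ge1$ | yes | yes |
| $\propto e^{-\lvert t\rvert^b}$, $0<b<1$ | yes | no |
| log-normal | yes | no |
| Student, Cauchy, Pareto | yes | no |

All these densities are bounded and have a moment of positive order, so Theorem 3 applies. For the last column we use Theorem 4. The first row is Example 1. In the second row, $\tau$ satisfies Krein's indeterminacy condition $\int|\log\tau|\langle t\rangle^{-2}\mathrm dt<\infty$. In the third, $\tau$ dominates a multiple of a shifted log-normal density, which is indeterminate. In the fourth, some moment is infinite.

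**Example 3** (a determinate density with an indeterminate tail). Let $p$ spread mass proportional to $4^{-j^2}$ uniformly over $I_j=[2^j,2^j+\delta_j]$, $j\ge1$, with $0<\delta_j\le1$. Then $\tau(t)\ge c\,4^{-(1+\log_2t)^2}$ for $t\ge4$. So $\tau$ dominates a multiple of a shifted log-normal density and is indeterminate.

We choose the $\delta_j$ in stages. Given $\delta_1,\dots,\delta_N$, put
$$Q(t)=(1-2^{-N-1}t)^m\prod_{N<j\le N'}(1-2^{-j}t).$$
A large $m$ makes $Q$ small on $I_1,\dots,I_N$, whatever $N'$ is. Since $Q^2\le2^{2jm+j(j+1)}$ on $I_j$ for $j>N'$, a large $N'$ then makes these intervals contribute little to $\int Q^2p$. Small $\delta_{N+1},\dots,\delta_{N'}$ do the same for the remaining intervals. We thus obtain polynomials with $Q(0)=1$ and $\int Q^2p\to0$, so $p$ is determinate by fact (F2) below.

## 6. Conclusion

We extended the approximation theorem behind SOS flows from compact sets to the whole line, under a condition that is necessary and sufficient. This led to characterizations of KL universality in both directions, and the same construction gave the exact rate in the degree. Two questions remain open here: the normalizing direction for one fixed ordering when $d\ge2$, and sharp rates in the depth at a fixed degree.

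## References

- Akhiezer, N. I. *The Classical Moment Problem.* Oliver & Boyd, 1965.
- Álvarez-López, A., Geshkovski, B., Ruiz-Balet, D. Constructive approximate transport maps with normalizing flows. arXiv:2412.19366, 2025.
- Baptista, R., Hosseini, B., Kovachki, N., Marzouk, Y., Sagiv, A. An approximation theory framework for measure-transport sampling algorithms. arXiv:2302.13965, 2023.
- Baptista, R., Marzouk, Y., Zahm, O. On the representation and learning of monotone triangular transport maps. *Found. Comput. Math.*, 2024.
- Borichev, A. On weighted polynomial approximation with monotone weights. *Proc. AMS* 128, 2000.
- Carbery, A., Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- Henrion, D. Density, determinacy, duality and a regularized moment-SOS hierarchy. arXiv:2512.05612, 2025.
- Ishikawa, I., Teshima, T., Tojo, K., Oono, K., Ikeda, M., Sugiyama, M. Universal approximation property of invertible neural networks. *JMLR*, 2023.
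- Iske, M., Schönlieb, C.-B. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.
- Jaini, P., Selby, K. A., Yu, Y. Sum-of-squares polynomial flow. *ICML*, 2019.
- Leviatan, D., Lubinsky, D. S. The degree of shape preserving weighted polynomial approximation. *J. Approx. Theory*, 2012.
- Levin, B. Ya. Density of some systems of functions, quasianalyticity and subharmonic majorants. *Zap. Nauchn. Sem. LOMI* 170, 1989.
- Maizlish, O. Shape preserving approximation on the real line with exponential weights. *J. Approx. Theory*, 2009.
- Poltoratski, A. Bernstein's problem on weighted polynomial approximation. arXiv:1110.2540, 2011.
- Sodin, M. Which perturbations of quasianalytic weights preserve quasianalyticity? How to use de Branges' theorem. *J. Anal. Math.* 69, 1996.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA* 6, 1996.
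- Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M., Sugiyama, M. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.
- Villani, C. *Optimal Transport: Old and New.* Springer, 2009.
- Yulmukhametov, R. S. Approximation of subharmonic functions. *Anal. Math.* 11, 1985.
- Zech, J., Marzouk, Y. Sparse approximation of triangular transports, Part I. *Constr. Approx.*, 2022.

---

# Supplementary Material: Proofs

Constants $C$ may change from line to line. We use three facts about moments, the first two from Akhiezer (1965).

- **(F1)** A linear functional on real polynomials that is nonnegative on nonnegative polynomials is integration against a positive measure.
- **(F2)** If $\nu$ is indeterminate and $K\subset\mathbb C$ is compact, then $\sup_K|Q|^2\le C_K\int|Q|^2\mathrm d\nu$ for all complex polynomials $Q$.
- **(F3)** Determinacy is invariant under affine changes of variable. If $\mu$ is determinate and $0\le\nu\le C\mu$, then $\nu$ is determinate. Indeed, if $\nu'$ has the moments of $\nu$, then $C\mu-\nu+\nu'$ has those of $C\mu$.

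## A. Increasing polynomials on the line

**Lemma 1.** *Let $w$ be a determinate weight. In the seminorm $\sup|\cdot|\,w$, every bounded continuous increasing function is a limit of increasing polynomials, and every continuous $h$ with $hw\to0$ at infinity is a limit of polynomials.*

*Proof.* Let $\sigma$ be a finite signed measure with $\int Pw\,\mathrm d\sigma\ge0$ for every increasing polynomial $P$. By the Hahn–Banach theorem in $C_0(\mathbb R)$, it suffices to show $\int fw\,\mathrm d\sigma\ge0$ for bounded continuous increasing $f$. Normalize $|\sigma|(\mathbb R)\le1$.

Constant polynomials give $\int w\,\mathrm d\sigma=0$. Hence
$$G(t):=\int_{(t,\infty)}w\,\mathrm d\sigma=-\int_{(-\infty,t]}w\,\mathrm d\sigma,$$
and unimodality gives $|G|\le w$. By Fubini's theorem, applied on each side of the mode, $\int hw\,\mathrm d\sigma=\int G\,\mathrm dh$ for $h=P$ and for $h=f$.

Thus $\int GQ\,\mathrm dt\ge0$ for all nonnegative polynomials $Q$. By (F1), some positive measure $\nu$ has the moments of $G\,\mathrm dt$. The positive measure $(w-G)\,\mathrm dt+\nu$ has the moments of $w\,\mathrm dt$, so it equals $w\,\mathrm dt$. Therefore $G\ge0$ almost everywhere, and everywhere by right-continuity. This gives $\int G\,\mathrm df\ge0$.

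For the second claim, approximate $h$ by a compactly supported $C^1$ function. Such a function is a difference of two bounded continuous increasing functions. ∎

**Lemma 2.** *If $w$ is an indeterminate weight, there is an indeterminate weight $v$ with $v\le C_aw^a$ for every $a>0$. Consequently, all positive powers of a determinate weight are determinate.*

*Proof.* The consequence follows by applying the first claim to an indeterminate power and using (F3).

For the first claim, assume that $0$ is a mode and $w(0)=1$. Put $\Omega=1+\log(1/w)\in[1,\infty]$. Let $\mathcal K$ consist of the functions $u=a\log|Q|$, where $a>0$ is rational and $Q$ is a complex polynomial with $|Q|\ge1$ on $\mathbb R$. This set is closed under sums and positive rational multiples. Write $J(u)=\frac1\pi\int u(t)\langle t\rangle^{-2}\mathrm dt$.

*Step 1: $J(u)\le C\sup(u/\Omega)$ on $\mathcal K$.* By homogeneity it suffices to bound $J=J(u)$ when $u\le\Omega/4$ and $J\ge1$. Such a $u$ is nonconstant. Write $u=\frac1m\log|Q|$ with $m\in\mathbb N$, and reflect the zeros of $Q$ into the lower half-plane. In the upper half-plane, $\frac1m\log|Q|$ is then the Poisson integral of $u$. In particular $|Q(i)|=e^{mJ}$.

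Put $Q^*(\zeta)=\overline{Q(\bar\zeta)}$. Since $|Q^*|<|Q|$ in the upper half-plane, the real polynomials $(Q+Q^*)/2$ and $(Q-Q^*)/(2i)$ are bounded by $|Q|$ there and have only real zeros. One of them, say $F$, satisfies $|F(i)|\ge|Q(i)|/2$. Let $\lambda_1\le\dots\le\lambda_N$ be its zeros. Let $A$ be the positive multiple of $\prod_{m\mid j}(\zeta-\lambda_j)$ with
$$|A(i)|=|F(i)|^{1/m}\ge e^J/2 .$$
In the upper half-plane, $|A|=|F|^{1/m}\,|e^{h-h(i)}|$, where
$$h(\zeta)=\sum_{j=1}^N\big(\mathbf 1_{m\mid j}-\tfrac1m\big)\operatorname{Log}(\zeta-\lambda_j).$$

The angles $\theta_j=\arg(\zeta-\lambda_j)\in(0,\pi)$ increase with $j$. The partial sums of the coefficients are $s_j=\lfloor j/m\rfloor-j/m\in(-1,0]$. Summation by parts gives
$$\operatorname{Im}h=s_N\theta_N+\sum_{j<N}s_j(\theta_j-\theta_{j+1})\in(-\pi,\pi).$$
So $e^{h/2}$ has positive real part. With $\varrho=|\zeta-i|/|\zeta+i|$, the Schwarz lemma yields
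$$|e^{(h(\zeta)-h(i))/2}|\le\frac{1+\varrho}{1-\varrho}\le\frac{|\zeta+i|^2}{\operatorname{Im}\zeta}.$$
For real $t$ take $y=1/(J\langle t\rangle^2)\le1$. As the zeros of $A$ are real,
$$|A(t)|\le|A(t+iy)|\le16J^2\langle t\rangle^8\,|Q(t+iy)|^{1/m}.$$

Fix $\delta>0$ with $w>0$ on $[-2\delta,2\delta]$. For $|x-t|\le\delta$, unimodality gives $\Omega(x)\le\Omega(2t)+C$. For $|x-t|>\delta$ we have $\langle x\rangle^2\le C\langle t\rangle^2(x-t)^2$. Splitting the Poisson integral accordingly,
$$\tfrac1m\log|Q(t+iy)|\le\tfrac14\Omega(2t)+C+Cy\langle t\rangle^2J\le\tfrac14\Omega(2t)+C .$$
Hence $\int A(t)^2w(2t)\,\mathrm dt\le CJ^4$, with $C$ depending only on $w$. The weight $w(2t)$ is indeterminate, so (F2) gives $e^J/2\le|A(i)|\le CJ^2$. Thus $J$ is bounded.

*Step 2: a dominating measure.* The set $\{u/\Omega:u\in\mathcal K,\ J(u)\ge1\}$ lies in $C_0(\mathbb R)$ and has convex closure. By Step 1 it is at positive distance from $0$. So some finite signed measure $\sigma$ has integral at least $1$ on every member of the set.

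The members are nonnegative and vanish where $w=0$. We may therefore replace $\sigma$ by $|\sigma|$ restricted to $\{w>0\}$. By homogeneity,
$$J(u)\le\int (u/\Omega)\,\mathrm d\sigma\qquad(u\in\mathcal K).\tag{1}$$

*Step 3: the weight $v$.* Since $\Omega<\infty$ $\sigma$-almost everywhere, there is a continuous increasing unbounded $\psi\ge1$ with $\int\psi(\Omega)\,\mathrm d\sigma<\infty$. Then $v=\exp(-\Omega\,\psi(\Omega))$ is a weight, and $v\le C_aw^a$ for all $a>0$.

Suppose $v$ were determinate. For each $\varepsilon>0$, Lemma 1 gives a complex polynomial $P$ with $|P(t)-(t-i)^{-1}|\,v(t)\le\varepsilon$. The polynomial $R=(1-(t-i)P)/\varepsilon$ satisfies $R(i)=1/\varepsilon$, and $|R|\le\langle t\rangle/v$ on $\mathbb R$.

So $u=\frac12\log(1+|R|^2)\in\mathcal K$ obeys $u\le C\,\Omega\,\psi(\Omega)$, with $C$ independent of $\varepsilon$. The Poisson inequality for $\log|R|$ and (1) give
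$$\log(1/\varepsilon)\le J(u)\le C\int\psi(\Omega)\,\mathrm d\sigma,$$
which is false for small $\varepsilon$. ∎

**Proof of Theorem 2.** Let $X\sim p$. Since $\tau(X)$ is uniform on $[0,\frac12]$, we have $\mathbb E\,\tau(X)^{-1/2}<\infty$.

(a) By truncation and mollification we may assume that $f$ is bounded and continuous. If $f$ is already continuous, truncation at a high level suffices and leaves $f$ unchanged on a given compact interval $I$.

Let $m$ be a median and put $w(t)=\tau(m+(t-m)/L)^{1/(2\beta)}$, with $L\ge1$ so large that $w>0$ on $I$. This weight is determinate by (F3) and Lemma 2, and $w\ge\tau^{1/(2\beta)}$. Lemma 1 gives an increasing polynomial $P$ with $|f-P|\,w\le\varepsilon$. Then
$$\mathbb E|f(X)-P(X)|^\beta\le\varepsilon^\beta\,\mathbb E\,\tau(X)^{-1/2},\qquad\sup_I|f-P|\le\varepsilon/\min_Iw .$$

(b) Let $P_n\to f$ in $L^1(p)$. If some moment of $p$ is infinite, the polynomials in $L^1(p)$ form a finite-dimensional space, so $f$ is a polynomial. A nonconstant polynomial with an exponential moment would make all moments finite. Hence $f$ is constant.

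Otherwise $\tau$ is an indeterminate weight, and we take $v$ from Lemma 2. For any increasing $h$ and any $t$, the event $|h(X)|\ge|h(t)|$ has probability at least $\tau(t)$. Thus $|P_n|\,\tau\le C$, and $\int P_n^2v\,\mathrm dt$ is bounded. By (F2) and Montel's theorem, a subsequence converges locally uniformly on $\mathbb C$ to an entire function $E$. This function is increasing on $\mathbb R$ and equals $f$ $p$-almost everywhere. The same probability bound gives $e^{c|E|}\tau\le C$ on $\mathbb R$.

For any polynomial $H$ we have $|H(P_n)|^2v\le C_H\tau$. So (F2) and dominated convergence give
$$|H(E(\zeta))|^2\le C_\zeta\int|H(E)|^2v\,\mathrm dt\qquad(\zeta\in\mathbb C),$$
with $C_\zeta$ independent of $H$. Let $H$ run through the Taylor polynomials of $u\mapsto e^{i\lambda u}$, where $\lambda\in\mathbb R$. The integrands are dominated by $e^{2|\lambda||E|}v\le C_\lambda\tau$. In the limit,
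$$e^{-2\lambda\operatorname{Im}E(\zeta)}\le C_\zeta\int v\,\mathrm dt\qquad\text{for all }\lambda\in\mathbb R.$$
Hence $E$ is real on all of $\mathbb C$, and so it is constant. ∎

**Proof of Corollary 1.** For density it suffices to approximate finitely supported laws. Order the atoms by their first coordinate, and cut the $z_1$-axis into consecutive intervals carrying the corresponding masses. The law is then that of $(f_1(z_1),\dots,f_d(z_1))$, where the $f_j$ are step functions and $f_1$ is increasing.

In $L^\beta$, Theorem 2(a) approximates $f_1$ by an increasing polynomial $c_1$. Each other $f_j$ is a difference of bounded increasing functions, so it is approximated by a polynomial $c_j$ (or directly by a ReLU network). Take $T_j=c_j(z_1)+\varepsilon z_j$ with $\varepsilon$ small.

Conversely, let $F,G$ be the distribution functions of the first marginals of $p$ and of the target $q$. For a flow, $T_1$ is an increasing polynomial. Since monotone couplings are optimal on the line, $\mathsf W_1(T_\#p,q)\ge\int|T_1-G^{-1}\circ F|\,\mathrm dF$. Theorem 2(b) bounds this away from zero. ∎

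## B. Universality in KL divergence

**Lemma 3.** *Let $q\in\mathcal Q_{s,M}$, let $U$ be the increasing triangular map with $U_\#\gamma=q$, and let $V$ be $U$ or $U^{-1}$. Then $|V_j(z)-z_j|+|\log\partial_jV_j(z)|\le C$. The functions $V_j$ and $\partial_jV_j$ are $C^s$, and their derivatives of order at most $s$ are bounded by $C\langle z\rangle^K$. Here $C,K$ depend only on $d,s,M$.*

*Proof.* Let $h_j(x_{\le j})$ be the normal average of $e^f$ over $x_{>j}$. The $j$-th conditional density of $q$ is $g_j\varphi(x_j)$, where $g_j=h_j/h_{j-1}\in[e^{-2M},e^{2M}]$ has bounded derivatives up to order $s$. The map $S=U^{-1}$ is given by
$$\Phi(S_j)=G_j:=\int_{-\infty}^{x_j}g_j\varphi=1-\int_{x_j}^\infty g_j\varphi .$$
Thus $\Phi(S_j)\asymp\Phi(x_j)$ and $1-\Phi(S_j)\asymp1-\Phi(x_j)$. By Mills' ratio,
$$\Big(\log\frac{\Phi}{1-\Phi}\Big)'(t)=\frac{\varphi(t)}{\Phi(t)(1-\Phi(t))}\asymp\langle t\rangle .$$
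This gives first $|S_j-x_j|\le C$, and then $\varphi(S_j)\asymp\varphi(x_j)$. Hence
$$\partial_jS_j=g_j\,\varphi(x_j)/\varphi(S_j)=g_j\,e^{(S_j^2-x_j^2)/2}\asymp1.\tag{2}$$

Each derivative of $G_j$ of order $1,\dots,s$ is $O(\langle x_j\rangle^s\varphi(x_j))$. To see this, use the first integral for $x_j\le0$ and the second for $x_j\ge0$. Also, $(\Phi^{-1})^{(m)}(G_j)$ is a polynomial in $S_j$ divided by $\varphi(S_j)^m$. In the chain rule it multiplies exactly $m$ derivatives of $G_j$, so the normal factors cancel.

This proves the polynomial bounds for $S_j$, and (2) gives them for $\partial_jS_j$. Since $\det S'\asymp1$, the inverse function theorem transfers them to $U$ and to $\partial_jU_j=1/(\partial_jS_j\circ U)$. ∎

**Lemma 4.** *Let $q$ be a density with finite second moment and $\int q\log^+q<\infty$. Let $\Psi\ge1$ be continuous, of polynomial growth and $q$-integrable. For every $\varepsilon>0$ there is a density $g$, lying in some class $\mathcal Q_{1,M}$, with $\mathrm{KL}(q\|g)<\varepsilon$ and $\int\Psi|q-g|<\varepsilon$.*

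*Proof.* Put $h=q/\gamma$. Then $\log h\in L^1(q)$, because $\log^+h\le\log^+q+C\langle x\rangle^2$ and $h\log^-h\le1$. Let $f_N$ be $\log h$ clipped to $[-N,N]$. As $|f_N|\le|\log h|$ and $e^{f_N}\le1+h$, dominated convergence gives
$$\int(\log h-f_N)\,q\to0,\qquad\int\Psi\,|e^{f_N}-h|\,\gamma\to0 .$$
Each $f_N$ is an almost-everywhere limit of uniformly bounded functions in $C_c^\infty$. So both limits also hold along some sequence of functions $f\in C_c^\infty$. The normalizing constants $\int e^f\gamma$ tend to $1$, and we take $g\propto e^f\gamma$ far along the sequence. ∎

**Lemma 5.** *Let $l\ge0$ be an integer. Let $V$ be a triangular map such that $V_j$ and $\partial_jV_j$ are continuous, $V_j(z_{<j},0)$ is bounded, and $\partial_jV_j\asymp\langle z_j\rangle^{4l}$. Let $w_1,\dots,w_d$ be determinate weights with $\max w_j=w_j(0)=1$, and put $W(z)=\prod_jw_j(z_j)$.*

*There are blocks $T^n$ with two squares such that $T_j^n\to V_j$ and $\partial_jT^n_j\to\partial_jV_j$ locally uniformly on $\{W>0\}$, and, with $C$ independent of $n$,*
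$$|z_j|^{4l+1}\le C(1+|T_j^n|),\qquad\partial_jT_j^n\ge1/C,\qquad|T_j^n|+\partial_jT_j^n\le CW^{-5}.\tag{3}$$

*Proof.* Fix $j$ and put $W_j=\prod_{i\le j}w_i(z_i)$. Let $\rho(c)=1+c^2$ for polynomial conditioners and $\rho(c)=1+|c|$ for ReLU conditioners. In both cases $\rho$ maps conditioners to conditioners, and $\rho(c)^2\ge\max(1,|c|)$. Define
$$c^*=V_j(z_{<j},0),\qquad B^*=\big(\partial_jV_j-\eta^2\rho(c^*)^2\langle z_j\rangle^{4l}\big)^{1/2},$$
with $\eta>0$ so small that the radicand is at least $\eta^2$.

We claim that there are conditioners $c_n$, and polynomials $B_n$ in $z_j$ whose coefficients are conditioners, such that
$$\sup|c_n-c^*|\,W_{j-1}\to0,\qquad\sup|B_n-B^*|\,W_j\to0 .$$
Indeed, after a cutoff and the Stone–Weierstrass theorem, it suffices to approximate products of compactly supported univariate continuous functions. Lemma 1 replaces each factor by a polynomial. In the ReLU case we do this only for the factor in $z_j$. The product of the other factors is a uniform limit of ReLU networks: approximate it on a cube containing its support, and clip the inputs to that cube.

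Now set
$$T_j^n=c_n+\int_0^{z_j}\Big[\big(\eta\,\rho(c_n)(1+u^2)^l\big)^2+B_n(z_{<j},u)^2\Big]\mathrm du.\tag{4}$$
The convergence claims and the bound $\partial_jT_j^n\ge\eta^2$ follow at once. The first square gives
$$\frac{\eta^2|z_j|^{4l+1}}{4l+1}\le\frac{|T_j^n|+|c_n|}{\rho(c_n)^2}\le|T_j^n|+1.\tag{5}$$
Finally, $|c_n|\le C/W_{j-1}$, $|B_n|\le C/W_j$ and $\langle z_j\rangle^{4l+1}\le C/w_j$. Hence $\partial_jT_j^n\le CW_j^{-4}$. Integrating, and using $w_j(u)\ge w_j(z_j)$ for $u$ between $0$ and $z_j$, gives the last bound in (3). ∎

**Proof of Theorem 3.** The implication 3 ⇒ 2 is trivial.

*1 ⇒ 3.* Choose $l$ with $2/(4l+1)\le\alpha$, and let $D(t)=\int_0^t(1+u^2)^{2l}\mathrm du$ act coordinatewise. The density $\tilde q=D^{-1}_\#q$ has finite second moment. Since $\tilde q(y)=q(Dy)\prod_jD'(y_j)$, it also satisfies $\int\tilde q\log^+\tilde q<\infty$.

Apply Lemma 4 to $\tilde q$, with $\Psi=1+|Dy|^\beta$ if the $\beta$-th moment is assumed and $\Psi=1$ otherwise. Let $U$ be the map of Lemma 3 for the resulting density. Put $V=D\circ U$ and $g=V_\#\gamma$. Changing variables gives $\mathrm{KL}(q\|g)<\varepsilon$, and in the moment case $\int|x|^\beta|q-g|<\varepsilon$.

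By Lemma 3, $V$ satisfies the hypotheses of Lemma 5. Take $w_j(t)=e^{-|t|}$ and let $g_n=T^n_\#\gamma$. Fix $x$ and put $z^n=(T^n)^{-1}x$. By (3), $|z^n|^2\le C\langle x\rangle^\alpha$. Every limit point $z$ of this sequence satisfies $Vz=x$, so $z^n\to V^{-1}x$. Therefore
$$\log g_n(x)=\log\gamma(z^n)-\sum_j\log\partial_jT_j^n(z^n)\longrightarrow\log g(x).$$
By (3) again, $|\log g_n(x)|\le C\langle z^n\rangle^2\le C\langle x\rangle^\alpha$. Dominated convergence gives $\mathrm{KL}(q\|g_n)\to\mathrm{KL}(q\|g)<\varepsilon$.

The bound $|T^n|\le CW^{-5}$ also gives $\mathsf W_\beta(g_n,g)\le\|T^n-V\|_{L^\beta(\gamma)}\to0$. Moreover $\mathsf W_\beta(g,q)^\beta\le2^{\beta-1}\int|x|^\beta|g-q|$ (Villani, 2009, Theorem 6.15). Letting $\varepsilon\to0$ along a diagonal sequence proves 3 and the Wasserstein claim.

*2 ⇒ 1.* Each block is a locally Lipschitz bijection whose Jacobian determinant is nonzero almost everywhere. It agrees with a polynomial map on each set of a finite Borel partition. These properties pass to the composition $T$.

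Hence $|T(z)|\le C\langle z\rangle^N$ for some $N\ge1$, and almost everywhere $\det T'$ equals one of finitely many nonzero polynomials $J_i$. By the area formula, $g=T_\#\gamma$ satisfies $g(Tz)\,|\det T'(z)|=\gamma(z)$ almost everywhere. For a nonconstant polynomial $J$, we have $\gamma\{|J|\le t\}\le C_J\,t^{1/\deg J}$ (Carbery and Wright, 2001). So for small $\theta>0$,
$$\int g^{1+\theta}\le\sum_i\int|J_i|^{-\theta}\gamma<\infty,\qquad\int e^{|x|^{1/N}}g<\infty .$$

Apply the entropy inequality $\int hq\le\mathrm{KL}(q\|g)+\log\int e^hg$ with $h=|x|^{1/N}$ and with $h=\theta\log^+g$. This gives the moment condition and $\int q\log^+g<\infty$. We conclude with
$$\int q\log^+q\le\mathrm{KL}(q\|g)+1+\int q\log^+g.\tag{6}$$
∎

**Proof of Theorem 4.** (a) Lemmas 4 and 3 give a map $V=U^{-1}$ that satisfies the hypotheses of Lemma 5 with $l=0$ and has $\mathrm{KL}(q\|V^{-1}_\#\gamma)<\varepsilon$. Let $\tau_j$ and $m_j$ be the tail function and a median of the $j$-th marginal. Put
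$$w_j(t)=\min\{1,\,4\tau_j(m_j+(t-m_j)/L)\}^{1/(20d)},$$
with $L\ge1$ so large that $w_j(0)=1$. These weights are determinate by (F3) and Lemma 2, and $w_j\ge\tau_j^{1/(20d)}$. For $X\sim q$, Hölder's inequality gives
$$\mathbb E\,W(X)^{-10}\le\prod_j\big(\mathbb E\,\tau_j(X_j)^{-1/2}\big)^{1/d}<\infty .$$

Let $S^n$ be the blocks of Lemma 5. The model log-densities $\log\gamma(S^n)+\sum_j\log\partial_jS_j^n$ converge $q$-almost everywhere to that of $V^{-1}_\#\gamma$. By (3) they are bounded in absolute value by $CW^{-10}$. So the KL divergences converge to a limit below $\varepsilon$, and $\varepsilon$ is arbitrary.

(b) Let $q_1,F_1$ be the first marginal and its distribution function, and put $f=\Phi^{-1}\circ F_1$. For any flow, $S_1$ is an increasing polynomial in $x_1$. Data processing, the inequality $\mathsf W_2(\mu,\varphi)^2\le2\,\mathrm{KL}(\mu\|\varphi)$ of Talagrand (1996), and optimality of monotone couplings give
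$$\mathrm{KL}(q\|S^{-1}_\#\gamma)\ge\mathrm{KL}((S_1)_\#q_1\|\varphi)\ge\tfrac12\|S_1-f\|^2_{L^2(q_1)} .$$
Under $q_1$ the function $f$ is standard normal, so Theorem 2(b) bounds the right side away from zero.

Finally, suppose the infimum vanishes for every ordering. By (b), all marginals have determinate tails, so $q$ has all moments. Every model density is at most $C\langle x\rangle^N$ for some $C,N$. Then (6) gives $\int q\log^+q<\infty$. ∎

## C. The sharp rate

**Proof of Theorem 5.** Throughout, $n$ is large and constants depend only on $d,s,M$.

*Upper bound.* Let $q\in\mathcal Q_{s,M}$ and let $U$ be as in Lemma 3. Put
$$R^2=16(2s+1)\log n,\qquad\Gamma=[-R,R]^d,\qquad\delta=(R/n)^s .$$
For each $j$, define $c^*,B^*$ as in Lemma 5 with $V=U$, $l=0$ and $\rho(c)=1+c^2$. By Lemma 3, for a suitable integer $K$ the functions $c^*\langle z_{<j}\rangle^{-2K}$ and $B^*\langle z_{\le j}\rangle^{-2K}$ have $C^s$ norm at most $C$.

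Jackson's theorem approximates a function $h$ on the unit cube by a polynomial of total degree $N$, with uniform error at most $CN^{-s}\|h\|_{C^s}$. Rescale it to $\Gamma$, take $N=\lfloor n/5\rfloor$, and multiply back by the polynomial factors. We obtain polynomials $c(z_{<j})$ and $B(z_{\le j})$ of total degree at most $N+2K$ with
$$|c-c^*|+|B-B^*|\le C\delta\langle z\rangle^{2K}\quad\text{on }\Gamma .$$
Note that $\delta$ times any fixed power of $R$ tends to zero.

Define $T$ by (4). Its total degree is at most $4(N+2K)+1\le n$, and
$$|T_j-U_j|+|\partial_jT_j-\partial_jU_j|\le C\delta\langle z\rangle^{2K+1}\quad\text{on }\Gamma.\tag{7}$$
On all of $\mathbb R^d$,
$$|z|\le C\langle Tz\rangle,\qquad1/C\le\partial_jT_j(z)\le C(2\langle z\rangle)^n.\tag{8}$$
The first bound is (5). The last is Chebyshev's growth inequality along lines through the origin, since $\partial_jT_j\le C$ on $[-1,1]^d$.

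For ReLU conditioners, replace $c$, $1+c^2$ and the coefficients of $B$ by sufficiently accurate networks whose inputs are clipped to $[-R,R]$. Then (7) and (8) persist with other constants, and they are all we use below.

Let $g=T_\#\gamma$ and
$$\ell(z)=\log\frac qg(Tz)=\log q(Tz)+\sum_j\log\partial_jT_j(z)-\log\gamma(z).$$
The right side vanishes when $T$ is replaced by $U$. Since $|\nabla\log q(x)|\le C\langle x\rangle$, (7) gives $|\ell|\le C\delta\langle z\rangle^{2K+2}\le1$ on $\Gamma$.

Write $\mathrm{KL}(q\|g)=\int(q\log\frac qg-q+g)$. The part of this integral over $T(\Gamma)$ equals
$$\int_\Gamma(\ell e^\ell-e^\ell+1)\,\gamma\le\int_\Gamma\ell^2\gamma\le C\delta^2 .$$

We have $|T_j-z_j|\le C$ on $\Gamma$. Solving for one coordinate at a time shows that $T(\Gamma)\supset[-R/2,R/2]^d$. By (8), $|\log(q/g)(x)|\le Cn\langle x\rangle^2$ everywhere. As $q\le e^M\gamma$, the remaining part of the integral is at most
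$$\gamma(\Gamma^c)+Cn\int_{|x|_\infty>R/2}\langle x\rangle^2\gamma\le Cne^{-R^2/16}=Cn^{-2s}.$$
Thus $\mathrm{KL}(q\|g)\le C(\log n)^s/n^{2s}$.

*Lower bounds: the target.* Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For a large frequency $\omega$, put
$$U(t)=t+b\,\omega^{-s-1}\chi(t)\sin\omega t .$$
Then $\|U-\mathrm{id}\|_{C^{s+1}}\le Cb$ uniformly in $\omega$. For a small constant $b>0$, the inverse $S=U^{-1}$ obeys a bound of the same form and is the identity outside $[-2,2]$. The density $q_1=U_\#\varphi$ satisfies
$$\log(q_1/\varphi)=\log S'+(t^2-S^2)/2 .$$
So $q(x)=q_1(x_1)\prod_{j>1}\varphi(x_j)$ lies in $\mathcal Q_{s,M}$ if $b$ is small enough.

Let $T\in\mathcal B_n$, $P=T_1$ and $\varepsilon=\|q_1-P_\#\varphi\|_{L^1}$. Data processing and Pinsker's inequality give $\mathrm{KL}(q\|T_\#\gamma)\ge\varepsilon^2/2$. We will show $\varepsilon\ge c\,\omega^{-s}$ for two choices of $\omega$. We may assume $\varepsilon\le\omega^{-s}$.

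*A basic inequality.* Put $V=S\circ P$. A change of variables gives $\varepsilon=\int|\varphi(V)V'-\varphi|$, and hence
$$|\Phi(V(t))-\Phi(t)|\le\varepsilon\qquad(t\in\mathbb R).\tag{9}$$
On $[-1,1]$ this gives $|V-t|\le C\varepsilon$. The identity
$$\varphi(V)(V'-1)=(\varphi(V)V'-\varphi)+(\varphi-\varphi(V))$$
then gives $\int_{-1}^1|V'-1|\le C\varepsilon$. Since $P'=U'(V)V'$ and $U',U''$ are uniformly bounded, $\int_{-1}^1|P'-U'|\le C\varepsilon$.

Let $\Delta h(t)=\frac12\big(h(t)-h(t+\pi/\omega)\big)$. This operator annihilates constants and fixes $\cos\omega t$. For an integer $m$ with $1\le m\le\omega/\pi$,
$$\int_{-1}^0|\Delta^mh|\le\int_{-1}^1|h|,\qquad\int_{-1}^0|\Delta^mh|\le\Big(\frac\pi{2\omega}\Big)^m\int_{-1}^1|h^{(m)}| .$$
Apply the first bound to $U'-P'$ and the second to $P'$. Since $\Delta^mU'=b\,\omega^{-s}\cos\omega t$ on $[-1,0]$, we get
$$\frac b2\,\omega^{-s}\le C\varepsilon+\Big(\frac\pi{2\omega}\Big)^m\int_{-1}^1|P^{(m+1)}|.\tag{10}$$
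It remains to make the last term $o(\omega^{-s})$.

*Unrestricted blocks.* Take $R=\sqrt{\log n}$, $\omega=32n/R$ and $m=\lceil(s+2)\log n\rceil$. Then $\Phi(-R)\ge2/\omega\ge2\varepsilon$ and $\Phi(-R-1)\le\Phi(-R)/2$. By (9), $|V|\le R+1$ on $[-R,R]$, so $|P|\le2R$ there.

Bernstein's growth inequality gives, for complex $|\zeta|\le R/2$,
$$|P(\zeta)|\le2R\,e^{n|\operatorname{Im}\arccos(\zeta/R)|}\le2R\,e^{2n|\operatorname{Im}\zeta|/R}.$$
Cauchy's estimate on circles of radius $(m+1)R/n$ yields $|P^{(m+1)}|\le2R\,(e^2n/R)^{m+1}$ on $[-1,1]$. Since $\pi e^2/64<1/e$, the last term of (10) is at most
$$4e^2n\,(\pi e^2/64)^m\le4e^2n^{-s-1}=o(\omega^{-s}).$$
Hence $\varepsilon\ge c\,\omega^{-s}$, and the KL divergence is at least $c(\log n)^s/n^{2s}$.

*Blocks of restricted variance.* Take $\omega=5\sqrt n$ and $m=\lfloor\sqrt n\rfloor$. Expanding $P$ in Hermite polynomials gives
$$\|P^{(m+1)}\|^2_{L^2(\varphi)}\le n^{m+1}\operatorname{Var}_\varphi(P)\le n^{m+1}e^{\sqrt n}.$$
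The last term of (10) is therefore at most
$$C\sqrt n\,(\pi/10)^me^{\sqrt n/2}\le C\sqrt n\,e^{-\sqrt n/2}=o(\omega^{-s}).$$
Again $\varepsilon\ge c\,\omega^{-s}$, and the KL divergence is at least $c\,n^{-s}$. ∎
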